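# The optimal knots for the Mercer matrices of some Legendre kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P_l$ be the Legendre polynomials on $[0,1]$ and let
$$K(x,y)=\sum_{l=0}^{+\infty}a_lP_l(x)P_l(y),\qquad a_l>0 .$$
We ask where $N$ knots should be placed to minimize the $l^2$-norm of the inverse Mercer matrix, and answer asymptotically for two classes of kernels. If $a_l\sim l^{-\alpha}$ with $\alpha>1$, the minimum is asymptotic to an explicit multiple of $N^\alpha$, and the optimal knots follow a beta distribution different from the arcsine law. If $a_{l+1}/a_l\to q\in(0,1)$, the minimum is asymptotic to $\pi/(4a_{N-1})$, and we give explicit knots with this behavior. In both cases the zeros of $P_N$ lose a factor greater than $2$ in the limit. We also solve the problem exactly on the circle, for kernels whose Fourier coefficients are the moments of a positive measure on $(0,1)$: the optimal knots are precisely the equally spaced ones.

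*Keywords:* Mercer matrix; Smallest eigenvalue; Optimal knots; Legendre polynomials

## 1. Introduction

Let $K$ be a Mercer kernel on a compact set, $\mathcal H_K$ its reproducing kernel Hilbert space, and $B_R$ the ball of radius $R$ in $\mathcal H_K$. A finite knot set $X$ gives the Mercer matrix $A_X=(K(x,y))_{x,y\in X}$, with smallest eigenvalue
$$\lambda(X)=\|A_X^{-1}\|_{l^2}^{-1}.$$
This number measures the stability of kernel interpolation at $X$. It also enters Zhou's bounds [16,17] for the covering number $\mathcal N(B_R,\eta)$ in the uniform norm.

For translation invariant kernels, $\lambda(X)$ has been estimated in terms of the separation of the knots [5,8,10,14] and evaluated for equally spaced grids [2]. These results do not identify the best knots. In experimental design, maximizing a smallest eigenvalue is called E-optimality, and for polynomial regression it leads to Chebyshev points [9]. On the circle, equally spaced points are known to be optimal for large classes of energies [3] and polarizations [7]. We know of no corresponding theorem for $\lambda(X)$.

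Let $P_l$ be the Legendre polynomial of degree $l$ on $[0,1]$, with $P_l(1)=1$, and let
$$K(x,y)=\sum_{l=0}^{+\infty}a_lP_l(x)P_l(y),\qquad a_l>0,\quad \sum_{l=0}^{+\infty}a_l<+\infty. \tag{1}$$
Sheng, Wang and Li [12] chose as knots the set $G_N$ of zeros of $P_N$ and proved
$$\lambda(G_N)\ge cN\min_{l<N}\frac{a_l}{2l+1}.$$
Their two examples are $a_l=(1+l)^{-\alpha}$ and $a_l=q^l$. Since the kernel is built from the Legendre polynomials, one may expect $G_N$ to be the best choice, at least asymptotically. We therefore study
$$\Lambda_N=\sup\{\lambda(X):X\subset[0,1],\ \#X=N\}$$
and call a sequence of $N$-point sets $X_N$ *asymptotically optimal* if $\lambda(X_N)/\Lambda_N\to1$. A related problem is that of Erdős on Lagrange interpolation, recently treated in [6]. It amounts to minimizing the trace of $A_X^{-1}$ for the truncated kernel $\sum_{l<N}(2l+1)P_l(x)P_l(y)$.

Section 2 solves the problem on the circle for completely monotone Fourier coefficients, by means of a sharp inequality for polynomials with unimodular zeros. Section 3 uses that inequality to find the asymptotics of $\Lambda_N$, of $\lambda(G_N)$ and of the optimal knots when $a_l\sim l^{-\alpha}$, $\alpha>1$. Section 4 finds the asymptotics of $\Lambda_N$ and explicit asymptotically optimal knots when $a_{l+1}/a_l\to q\in(0,1)$. In both classes $G_N$ is not asymptotically optimal. Other rates of decay are not treated.

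We write $x=(1+\cos\theta)/2$ and $p_l(\theta)=P_l(x)$, and identify knots with their angles $\theta_k\in[0,\pi]$. For a vector $v$ indexed by the knots, $\|v\|$ is its $l^2$-norm, $\langle v,f\rangle=\sum_kv_kf(\theta_k)$, and
$$Q(v)=v^*A_Xv=\sum_la_l|\langle v,p_l\rangle|^2 .$$
Deleting knots cannot decrease $\lambda(X)$. The mean of $f$ over the circle $|z|=\rho$ is $\mathcal M_\rho[f]$, the coefficient of $z^j$ in a Laurent series $f$ is $f_j$, and $[a]$ is the integer part of $a$. The symbol $\sim$ means that the ratio tends to $1$. Constants $C$ may change from line to line but never depend on $N$.

## 2. The optimal knots on the circle

**Theorem 2.1.** *Let $\tau\neq0$ be a positive measure on $(0,1)$ whose moments $w_m=\int t^md\tau(t)$, $m\ge0$, are summable, and let $\mathcal K(\theta)=\sum_{m\in\mathbb Z}w_{|m|}e^{\mathrm im\theta}$. Let $n\ge2$ and $n_0=[n/2]$. If $\theta_1,\dots,\theta_n$ are distinct modulo $2\pi$, then the smallest eigenvalue of $(\mathcal K(\theta_j-\theta_k))_{j,k}$ is at most*
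$$n\int_0^1\frac{t^{n_0}+t^{n-n_0}}{1-t^n}\,d\tau(t). \tag{2}$$
*Equality holds if and only if the knots are equally spaced.*

The theorem covers the Poisson kernel, $w_m=q^m$, and the Sobolev kernels $w_m=(1+m)^{-\beta}$, $\beta>1$. Its proof needs three lemmas. Let $M(F)=\exp\mathcal M_1[\ln|F|]$ be the Mahler measure.

**Lemma 2.1** (de Bruijn and Springer [4]). *If $F=\sum_{j=0}^dF_jz^j$ and $G=\sum_{j=0}^d\binom djm_jz^j$, then $M\big(\sum_jm_jF_jz^j\big)\le M(F)M(G)$.*

The next lemma is the main tool. Passing from logarithmic means to other means is in the spirit of Arestov [1]; here the exponent is negative.

**Lemma 2.2.** *Let $z_1,\dots,z_n$ be distinct points of the unit circle, $n\ge2$, and write*
$$W(z)=\prod_{k=1}^n(1-z_kz),\qquad \frac1{W(z)}=\sum_{k=1}^n\frac{c_k}{1-z_kz}.$$
*Then, for $0<r<1$,*
$$(1-r^{2n})\,\mathcal M_r\big[|W|^{-2}\big]\le n\sum_{k=1}^n|c_k|^2. \tag{3}$$
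*The inequality is strict unless the points are equally spaced.*

**Proof.** We first express both sides as means of the same kind. Put
$$F_{(r)}(z)=\frac{W(rz)-r^{2n}W(z/r)}{1-r^{2n}}=W(rz)\,\frac{1-r^nB(z)}{1-r^{2n}},\qquad B(z)=\prod_k\frac{r-z_kz}{1-rz_kz}.$$
Since $B$ is a Blaschke product, $F_{(r)}$ has no zeros in the closed unit disc. On $|z|=1$,
$$\frac1{|F_{(r)}|^2}=\frac{1-r^{2n}}{|W(rz)|^2}\Big(1+2\operatorname{Re}\sum_{j\ge1}r^{nj}B^j\Big),\qquad \frac{B(z)}{|W(rz)|^2}=\prod_k\frac{-z_kz}{(1-rz_kz)^2}.$$
The last product is holomorphic in the disc and vanishes at $0$. The terms with $j\ge1$ therefore have mean zero, and $\mathcal M_1[|F_{(r)}|^{-2}]$ equals the left side of (3).

As $r\to1$, $F_{(r)}$ tends to
$$F_{(1)}=W-\frac{zW'}n=\frac Wn\sum_k\frac1{1-z_kz}.$$
This polynomial has no zeros in the closed disc either, because each fraction has real part at least $1/2$ and the zeros of $W$ are simple. Hence
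$$\mathcal M_1\big[|F_{(1)}|^{-2}\big]=\lim_{r\to1}(1-r^{2n})\sum_{j,k}\frac{c_j\bar c_k}{1-r^2z_j\bar z_k}=n\sum_k|c_k|^2 .$$

Now we compare the two polynomials. Both have degree at most $n-1$. With $r=e^{-y}$, the $j$th coefficient of $F_{(r)}$ is that of $F_{(1)}$ multiplied by
$$m_j=\frac{n\sinh((n-j)y)}{(n-j)\sinh(ny)} .$$
Here $m_0=1$ and $0<m_j<1$ for $1\le j<n$. Moreover,
$$G(z)=\sum_{j=0}^{n-1}\binom{n-1}jm_jz^j=\frac{(1+rz)^n-(r^2+rz)^n}{1-r^{2n}} .$$
The zeros of $G$ lie on the line $\operatorname{Re}z=-\cosh y$, and $G(0)=1$. Thus $M(G)=1$. Applying Lemma 2.1 to $F_{(1)}-w$ gives
$$\delta(w):=\mathcal M_1\big[\ln|F_{(1)}-w|\big]-\mathcal M_1\big[\ln|F_{(r)}-w|\big]\ge0,\qquad w\in\mathbb C .$$

Choose an annulus $V=\{\varepsilon<|w|<1/\varepsilon\}$ containing the images of the closed disc under both polynomials. Outside $V$ both means equal $\ln|1-w|$, so $\delta=0$ there. Every $\Phi\in C_c^\infty(\mathbb C)$ is the logarithmic potential of $\Delta\Phi/2\pi$. Therefore
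$$\mathcal M_1[\Phi(F_{(1)})]-\mathcal M_1[\Phi(F_{(r)})]=\frac1{2\pi}\int_V\delta\,\Delta\Phi\,dA .$$
Take $\Phi=|w|^{-2}$ on $V$. Then $\Delta\Phi=4|w|^{-4}>0$ on $V$, and (3) follows.

If equality holds, then $\delta=0$ almost everywhere. Taking $\Phi=|w|^2$ on $V$ shows that the two polynomials have the same $L^2$-norm. Since $0<m_j<1$ for $1\le j<n$, this forces $W=1+W_nz^n$. □

**Lemma 2.3.** *For $z_1,\dots,z_n$ as above and $n_0=[n/2]$, there is a vector $y\neq0$ such that $\hat y(m)=\sum_ky_kz_k^m$ vanishes for $n_0-n<m<n_0$, and*
$$\sum_{m\in\mathbb Z}t^{|m|}|\hat y(m)|^2\le n\,\frac{t^{n_0}+t^{n-n_0}}{1-t^n}\,\|y\|^2\qquad\text{for all }0<t<1. \tag{4}$$
*The inequality is strict unless the points are equally spaced.*

**Proof.** Let $h_m=\sum_kc_kz_k^m$ for $m\in\mathbb Z$. Then $1/W=\sum_{m\ge0}h_mz^m$ near $0$, and $1/W=-\sum_{m<0}h_mz^m$ near $\infty$. Comparing the second expansion with
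$$\frac1{W(z)}=\prod_k(-z_kz)^{-1}\prod_k(1-\bar z_k/z)^{-1},$$
we find $h_m=0$ for $-n<m<0$ and $|h_{-n-m}|=|h_m|$ for $m\ge0$.

Take $y_k=c_kz_k^{-n_0}$, so that $\hat y(m)=h_{m-n_0}$. The left side of (4) is $(t^{n_0}+t^{n-n_0})\sum_{m\ge0}|h_m|^2t^m$. Now apply (3) with $r^2=t$. □

**Proof of Theorem 2.1.** With $z_k=e^{\mathrm i\theta_k}$, the quadratic form of the matrix is $\sum_mw_{|m|}|\hat y(m)|^2$. Integrating (4) against $\tau$ gives the bound (2), strictly if the knots are not equally spaced. For equally spaced knots the matrix is circulant, with eigenvalues
$$n\int_0^1\frac{t^j+t^{n-j}}{1-t^n}\,d\tau(t),\qquad 0\le j<n .$$
The smallest of these occurs at $j=n_0$. □

## 3. Mercer kernels with finite smoothness

Define
$$c_\alpha=\frac2\pi\sum_{j=0}^{+\infty}\frac1{(2j+1)^{\alpha+1}},\qquad J_\alpha=\frac1\pi\int_0^\pi(\sin\theta)^{-1/\alpha}d\theta=\frac{\Gamma(\frac12-\frac1{2\alpha})}{\sqrt\pi\,\Gamma(1-\frac1{2\alpha})}.$$

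**Theorem 3.1.** *Let $K$ be given by (1), with $a_l\sim l^{-\alpha}$ and $\alpha>1$. Then:*

(i) *$\Lambda_N\sim c_\alpha J_\alpha^\alpha N^{-\alpha}$.*

(ii) *The normalized counting measures of any asymptotically optimal sequence converge weakly to the beta distribution on $[0,1]$ with density proportional to $(x(1-x))^{-(\alpha+1)/(2\alpha)}$.*

(iii) *$\lambda(G_N)\sim c_\alpha N^{-\alpha}$.*

**Corollary 3.1.** *Under the same assumptions, $\Lambda_N/\lambda(G_N)\to J_\alpha^\alpha>2$. This factor tends to $2$ as $\alpha\to+\infty$ and to $+\infty$ as $\alpha\to1$. Moreover,*
$$\liminf_{\eta\to0}\,(\eta/R)^{2/(\alpha+1)}\log_2\mathcal N(B_R,\eta)\ge(c_\alpha J_\alpha^\alpha)^{1/(\alpha+1)} .$$

The order in the last estimate appears in [12] for $a_l=(1+l)^{-\alpha}$, $\alpha>2$; we add the explicit constant.

Four lemmas prepare the proof. Put $s=(\alpha+1)/2>1$ and $\nu=l+\frac12$. The functions $u_l=\sqrt{\nu\sin\theta}\,p_l$ form an orthonormal basis of $L^2(0,\pi)$. Write $(f,u)=\int fu$, $\hat f(\xi)=\int fe^{-\mathrm i\xi\theta}d\theta$ and $\omega_\sigma(\xi)=(1+\xi^2)^\sigma$. The Sobolev norms on the line and on a circle of length $T$ are
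$$\|f\|_\sigma^2=\frac1{2\pi}\int\omega_\sigma|\hat f|^2d\xi,\qquad \|f\|_{\sigma,T}^2=\frac1T\sum_{m\in\mathbb Z}(\omega_\sigma|\hat f|^2)\Big(\frac{2\pi m}T\Big).$$

**Lemma 3.1.** *Let $I\subset(0,\pi)$ be a compact interval, $T>|I|$, $\sigma\in\mathbb R$ and $\varepsilon>0$, and let $0<b_l\sim l^{2\sigma}$. There is $C$ such that every $f\in H^\sigma(\mathbb R)$ supported in $I$ satisfies*
$$\sum_lb_l|(f,u_l)|^2\le(1+\varepsilon)\|f\|_\sigma^2+C\|f\|_{\sigma-1}^2, \tag{5}$$
$$\|f\|_\sigma^2\le\|f\|_{\sigma,T}^2+C\|f\|_{\sigma-1,T}^2. \tag{6}$$

**Proof.** By mollification we may assume that $f$ is smooth. We use two standard facts.

(a) Suppose $\omega$ is smooth and $\omega^{(k)}(\xi)=O((1+|\xi|)^{2\sigma-k})$ for every $k$. Then its inverse Fourier transform $\check\omega$ is smooth away from $0$ and decreases rapidly at infinity, together with its derivatives.

(b) A quadratic form whose kernel is smooth near $I\times I$ is bounded by $C\|f\|_{\sigma-1}^2$ and by $C\|f\|^2_{\sigma-1,T}$. To see this, cut off the kernel and expand it in a Fourier integral or series.

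By Poisson summation, the form $\|f\|_{\sigma,T}^2$ has kernel $\sum_j\check\omega_\sigma(\theta-\theta'+jT)$. The term $j=0$ gives $\|f\|_\sigma^2$, and the rest is smooth near $I\times I$. This proves (6).

For (5) we use Stieltjes' formula [13, §4.8],
$$p_l(\theta)=\frac2\pi\operatorname{Re}\left[\frac{e^{\mathrm i(\nu\theta-\pi/4)}}{\sqrt{2\sin\theta}}\int_0^1\frac{t^{-1/2}(1-t)^l\,dt}{\sqrt{1-t(1-\mathrm i\cot\theta)/2}}\right].$$
Replacing the last square root by $1$ changes the integral by $O(\nu^{-3/2})$, together with each $\theta$-derivative, on compact subsets of $(0,\pi)$. Consequently
$$u_l(\theta)=\sqrt{2/\pi}\,\cos(\nu\theta-\pi/4)+\operatorname{Re}\big(e^{\mathrm i\nu\theta}r_l(\theta)\big), \tag{7}$$
where $r_l$ and each of its derivatives are $O(1/\nu)$ on such subsets.

Multiply $r_l$ by a cutoff equal to $1$ on $I$. Parseval's identity and the Cauchy–Schwarz inequality give, for every $M$,
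$$\big|(f,\operatorname{Re}(e^{\mathrm i\nu\theta}r_l))\big|^2\le C\nu^{-2}\int|\hat f(\xi)|^2\big(1+\big||\xi|-\nu\big|\big)^{-M}d\xi .$$
The sum of these terms with weights $\omega_\sigma(\nu)$ is at most $C\|f\|_{\sigma-1}^2$.

The main terms of (7), with the same weights, give a form with kernel
$$\frac1\pi\sum_{l\ge0}\omega_\sigma(\nu)\big[\cos\nu(\theta-\theta')+\sin\nu(\theta+\theta')\big].$$
By Poisson summation, the cosine part is $\sum_j(-1)^j\check\omega_\sigma(\theta-\theta'+2\pi j)$. The sine part is smooth for $0<\theta+\theta'<2\pi$, by Poisson summation and (a) applied to a smooth odd function equal to $\omega_\sigma$ on $[\frac12,+\infty)$. So this form is at most $\|f\|_\sigma^2+C\|f\|_{\sigma-1}^2$.

Finally, $b_l/\omega_\sigma(\nu)\to1$, and any finite set of indices is covered by (b). Combining the two parts by $|A+B|^2\le(1+\varepsilon')|A|^2+(1+1/\varepsilon')|B|^2$ with small $\varepsilon'$ proves (5). □

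**Lemma 3.2.** *Let $I\subset(0,\pi)$ be a compact interval and $\varepsilon>0$. For all sufficiently large $n$, every knot set with $n$ knots in $I$ satisfies*
$$\lambda(X)\le(1+\varepsilon)\frac{c_\alpha}{\min_I\sin\theta}\Big(\frac{|I|}{\pi n}\Big)^\alpha .$$

**Proof.** By deleting knots we may assume that $X\subset I$ and $n$ is even. Fix $T>|I|$, apply Lemma 2.3 to $z_k=e^{-2\pi\mathrm i\theta_k/T}$, and let $f=\sum_ky_k\delta_{\theta_k}$. Then $\hat f(2\pi m/T)=\hat y(m)$, which vanishes for $|m|<n/2$.

The measure $(\ln1/t)^{2s-1}dt/(t\,\Gamma(2s))$ has moments $m^{-2s}$ for $m\ge1$. Integrating (4) against it gives
$$\|f\|_{-s,T}^2\le\frac1T\Big(\frac T{2\pi}\Big)^{2s}2n\sum_{j\ge0}\Big(\frac n2+jn\Big)^{-2s}\|y\|^2=c_\alpha\Big(\frac T{\pi n}\Big)^\alpha\|y\|^2 .$$
Because of the vanishing coefficients, $\|f\|_{-s-1,T}$ and $\|f\|_{-s-2,T}$ are $O(1/n)\|f\|_{-s,T}$.

For $v_k=y_k\sqrt{\sin\theta_k}$ we have
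$$Q(v)=\sum_l\frac{a_l}\nu|(f,u_l)|^2,\qquad \|v\|^2\ge\|y\|^2\min_I\sin\theta .$$
Apply (5) with $\sigma=-s$, then (6) with $\sigma=-s$ and $\sigma=-s-1$, and take $T$ close to $|I|$. □

**Lemma 3.3.** *For each $\lambda_0>0$ there is $C$ with the following property. If $\#X=N\ge2$, $\lambda(X)\ge\lambda_0N^{-\alpha}$ and $0<\delta\le\pi/2$, then at most $C(\ln N+N\delta^{1-1/\alpha})$ knots lie outside $[\delta,\pi-\delta]$.*

**Proof.** By symmetry it suffices to consider the endpoint $0$. Suppose that $[\beta,2\beta]$, $\beta\le\pi/4$, contains $n$ knots and that $k=[n/2]\ge\alpha$. The vectors supported on these knots that annihilate $1,\theta,\dots,\theta^{k-1}$ form a space of dimension at least $n/2$. Taking the trace of $Q$ over this space gives
$$\lambda(X)\le2\sum_{l\ge1}a_ld_l^2,$$
where $d_l$ is the uniform distance on $[\beta,2\beta]$ from $p_l$ to the polynomials in $\theta$ of degree less than $k$.

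Put $L=k/(e\beta)$. Bernstein's inequality $|p_l^{(k)}|\le l^k$ and Taylor's formula give $d_l\le(l/L)^k$. The bound $p_l^2\sin\theta\le2/(\pi l)$ [13, Theorem 7.3.3] gives $d_l^2\le1/(l\beta)$. Hence
$$\lambda(X)\le C\sum_{1\le l\le L}l^{-\alpha}(l/L)^{2k}+\frac C\beta\sum_{l>L}l^{-\alpha-1}\le C\beta^{\alpha-1}k^{-\alpha}.$$
In all cases, therefore, $n\le C+CN\beta^{1-1/\alpha}$.

If $[0,\beta]$ contains two knots, then
$$\lambda(X)\le\sum_la_l\min\{2,l\beta\}^2\le C\beta^c,\qquad c=\min\{1,(\alpha-1)/2\}.$$
So an interval $[0,C^{-1}N^{-\alpha/c}]$ contains at most one knot. Cover the rest of $[0,\delta]$ by $O(\ln N)$ dyadic intervals and add the estimates. □

The last lemma is a compactly supported form of cardinal spline interpolation [11].

**Lemma 3.4.** *For each $\varepsilon>0$ there is $L\in C_c^\infty(\mathbb R)$ with $L(k)=\delta_{k,0}$ for $k\in\mathbb Z$ and the following property. For all small $h>0$, all $\theta_*\in\mathbb R$ and all finite sequences $y$, the function $f(\theta)=\sum_ky_kL((\theta-\theta_*)/h-k)$ satisfies*
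$$\|f\|_s^2\le\frac{1+\varepsilon}{c_\alpha}\Big(\frac\pi h\Big)^\alpha\|y\|^2,\qquad \|f\|_{s-1}^2\le Ch^{2-\alpha}\|y\|^2 .$$

**Proof.** For $\sigma>0$, Plancherel's theorem gives
$$\|f\|_\sigma^2\le h^{1-2\sigma}\|y\|^2\sup_\xi\sum_j\big(h^2+(\xi+2\pi j)^2\big)^\sigma|\hat L(\xi+2\pi j)|^2 .$$
The second estimate follows. For the first, it suffices to make the supremum with $h=0$ and $\sigma=s$ close to $\pi^\alpha/c_\alpha$.

Let $Z(\xi)=\sum_j|\xi+2\pi j|^{-2s}$ and $\psi(\xi)=|\xi|^{-2s}/Z(\xi)$. The function $\psi$ extends continuously to $\mathbb R$ and is $O(|\xi|^{-2s})$. It satisfies
$$\sum_j\psi(\xi+2\pi j)=1,\qquad \sum_j|\xi+2\pi j|^{2s}\psi(\xi+2\pi j)^2=\frac1{Z(\xi)}\le\frac1{Z(\pi)}=\frac{\pi^\alpha}{c_\alpha},$$
since $Z$ is convex on $(0,2\pi)$ and symmetric about $\pi$.

Fix $b\in(s+\frac12,2s)$. We can approximate $\psi$ by $\hat L$, $L\in C_c^\infty$, in the norm $\sup(1+|\xi|)^b|\cdot|$, and this norm controls both sums. In particular $\sum_kL(k)e^{-\mathrm ik\xi}=1+e(\xi)$, with $e$ a uniformly small trigonometric polynomial. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Replacing $\hat L$ by $\hat L-e\hat\chi$ is a small change in the same norm and gives $L(k)=\delta_{k,0}$. □

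**Proof of Theorem 3.1.** *The upper bound in (i).* Suppose that $\lambda(X_N)\ge\lambda_0N^{-\alpha}$ along a subsequence, and let $\mu$ be a weak limit of the normalized counting measures of the angles. By Lemma 3.3, $\mu$ has no mass at $0$ or $\pi$. Lemma 3.2, applied to short intervals, gives
$$d\mu\le\frac1\pi\Big(\frac{c_\alpha}{\lambda_0\sin\theta}\Big)^{1/\alpha}d\theta. \tag{8}$$
Since $\mu$ has mass $1$, we get $\lambda_0\le c_\alpha J_\alpha^\alpha$.

*The lower bound in (i).* For $f\in C_c^\infty(0,\pi)$, the coefficients $(f,u_l)$ decrease rapidly by (5). So $F=f/\sqrt{\sin\theta}$ is the uniformly convergent sum $\sum_l(f,u_l)\sqrt\nu\,p_l$. By the Cauchy–Schwarz inequality and (5) with $b_l=\nu/a_l$,
$$|\langle v,F\rangle|^2\le Q(v)\big[(1+\varepsilon)\|f\|_s^2+C\|f\|_{s-1}^2\big], \tag{9}$$
where $C$ is uniform for $f$ supported in a fixed compact subinterval.

Choose finitely many disjoint compact intervals $I_j\subset(0,\pi)$ such that, with $M_j=\max_{I_j}\sin\theta$,
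$$J:=\frac1\pi\sum_j|I_j|M_j^{-1/\alpha}\ge J_\alpha-\varepsilon .$$
Fill $I_j$ with equally spaced knots of step $h_j=\pi JM_j^{1/\alpha}/N$. This gives at least $N$ knots.

Let $v$ be a real unit vector. For each $j$, use Lemma 3.4 to interpolate the data $v_k\sqrt{\sin\theta_k}$ on $I_j$, and let $f$ be the sum of these interpolants. For large $N$ their supports stay a fixed distance apart. Hence $\langle v,F\rangle=1$, and by fact (a) the cross terms in $\|f\|_s^2$ are bounded by a constant times the sum of the squared $L^2$-norms, which is $o(N^\alpha)$. Lemma 3.4 and (9) now give
$$1\le Q(v)\big((1+\varepsilon)^2+o(1)\big)c_\alpha^{-1}(N/J)^\alpha$$
uniformly in $v$. Delete the surplus knots and let $\varepsilon\to0$.

*Proof of (ii).* For an asymptotically optimal sequence, (8) holds for every $\lambda_0<c_\alpha J_\alpha^\alpha$. Thus $d\mu\le(\pi J_\alpha)^{-1}(\sin\theta)^{-1/\alpha}d\theta$. Both sides are probability measures, so they are equal. In the variable $x$ this is the stated distribution.

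*Proof of (iii).* By (7) and Bruns' inequalities [13, Theorem 6.21.2], the zeros of $p_N$ satisfy
$$\theta_k=\frac{(k-\frac14)\pi}{N+\frac12}+O(N^{-2}) \tag{10}$$
on compact subsets of $(0,\pi)$. Lemma 3.2, applied to short intervals around $\pi/2$, gives $\limsup N^\alpha\lambda(G_N)\le c_\alpha$.

Let $v$ be a real unit eigenvector for $\lambda(G_N)$. As in the proof of [12, Lemma 2.1], Gauss quadrature gives
$$Q(v)\ge\min_{l<N}\frac{a_l}{2l+1}\sum_k\frac{v_k^2}{\lambda_k^{(N)}},$$
where the Cotes numbers satisfy $\lambda_k^{(N)}\le C\sin\theta_k/N$ [13, §15.3]. Hence $\sum_kv_k^2/\sin\theta_k\le C$. The knots outside $[\delta,\pi-\delta]$ therefore carry at most $C\delta$ of $\|v\|^2$.

Apply Lemma 3.4 on the grid in (10), with $y_k=v_k\sqrt{\sin\theta_k}$ when $\theta_k\in[\delta,\pi-\delta]$ and $y_k=0$ otherwise. Since $L$ is smooth and compactly supported, (10) gives $\sum_k|f(\theta_k)-y_k|^2=O(N^{-2})$. Thus $|\langle v,F\rangle|\ge1-C\delta-o(1)$, and (9) yields
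$$\liminf N^\alpha\lambda(G_N)\ge c_\alpha(1-C\delta)^2(1+\varepsilon)^{-2}.$$
Let $\delta,\varepsilon\to0$. □

**Proof of Corollary 3.1.** The number $J_\alpha^\alpha$ is the power mean of order $1/\alpha$ of $1/\sin\theta$. As $\alpha\to+\infty$ it decreases strictly to the geometric mean, which is $2$. It diverges as $\alpha\to1$.

For any $N$ knots, every vector with entries $\pm R\sqrt{\lambda(X)/N}$ is interpolated by a function in $B_R$. Hence $\mathcal N(B_R,\eta)\ge2^N$ whenever $\eta^2<R^2\Lambda_N/N$. Now use Theorem 3.1(i). □

## 4. The analytic Mercer kernels

In this section $n=N-1$ and $0<q<1$. Define
$$\Theta(\theta)=\sum_{j=1}^{+\infty}\frac{q^{2j}}{j(1-q^{2j})}\sin2j\theta .$$
For large $N$, the equations
$$n\theta_k+\Theta(\theta_k)=k\pi,\qquad k=0,1,\dots,n, \tag{11}$$
determine a knot set $X_N^*$. It is a perturbation of the Chebyshev extreme points $\theta_k=k\pi/n$.

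**Theorem 4.1.** *Let $K$ be given by (1), with $a_{l+1}/a_l\to q\in(0,1)$. Then:*

(i) *$\Lambda_N\sim\lambda(X_N^*)\sim\dfrac4\pi a_{N-1}$.*

(ii) *Every asymptotically optimal sequence satisfies*
$$\sum_k\cos m\theta_k\to\frac{1+(-1)^m}{2(1-q^m)}\qquad\text{for each }m\ge1 .$$

(iii) *$\limsup\lambda(G_N)/a_{N-1}<2/\pi$, and hence $\liminf\Lambda_N/\lambda(G_N)>2$.*

So the best constant does not depend on $q$, although the best knots do. We need two lemmas. The use of auxiliary functions with prescribed modulus follows the classical method of Szegő and Widom [13,15].

Put $r=\sqrt q$ and fix $\zeta\in(r,1)$. Then
$$a_l/a_m\le C\zeta^{2(l-m)},\qquad l\ge m. \tag{12}$$
Let $g(z)=(1-z^2)^{-1/2}$. Its coefficients are $g_{2i}=\binom{2i}i4^{-i}\sim(\pi i)^{-1/2}$. We have $\ln g=\sum_{m\ge1}\gamma_mz^m$, where $\gamma_m=1/m$ for even $m$ and $\gamma_m=0$ for odd $m$. To a real vector $v$ on $N$ knots we attach the numbers
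$$t_j^{(N)}=n^{-1/2}\sum_kv_k\cos(n+j)\theta_k,\qquad j\in\mathbb Z .$$
They satisfy $|t_j^{(N)}|\le\sqrt2\,\|v\|$.

**Lemma 4.1.** *Suppose that, along a subsequence, $\|v\|\le C$, $|t_j^{(N)}|\le C\zeta^{-j}$ for $-n\le j\le0$, and $t_j^{(N)}\to t_j$ for every $j$. Put $t(z)=\sum_jt_jz^j$ for $\zeta<|z|<1$. Then*
$$\liminf\frac{Q(v)}{a_n}\ge\frac4\pi\sum_{j\in\mathbb Z}q^j(gt)_j^2. \tag{13}$$
*If $t_j^{(N)}=0$ for $-n\le j<-d$, with $d$ fixed, then $Q(v)/a_n$ converges to the right side.*

**Proof.** The classical expansion $p_l=\sum_{i=0}^lg_{2i}g_{2l-2i}\cos(l-2i)\theta$ gives
$$\langle v,p_{n+j}\rangle=2\sideset{}{'}\sum_{0\le i\le(n+j)/2}g_{2i}\,\sqrt n\,g_{2(n+j-i)}\,t_{j-2i}^{(N)},$$
where a term with $2i=n+j$ is halved. For fixed $j$, dominated convergence shows that this tends to $2\pi^{-1/2}(gt)_j$. Since $a_{n+j}/a_n\to q^j$, Fatou's lemma gives (13).

In the second case the terms with $j<-d$ vanish. For $j\ge0$ we have $|\langle v,p_{n+j}\rangle|\le C(1+j)$, so (12) allows us to pass to the limit in the sum. □

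**Lemma 4.2.** *Suppose that $\liminf\lambda(X_N)/a_n\ge\lambda_0>0$ along a subsequence. Then a further subsequence of*
$$E^{(N)}(z)=\frac{1-z^2}{\prod_k(1-2z\cos\theta_k+z^2)}$$
*converges locally uniformly in $|z|<1$ to a function $E$ without zeros. Every Laurent polynomial $D$ with real coefficients and $D(z)=D(1/z)$ satisfies*
$$\lambda_0\sum_j(DE)_j^2\le\frac4\pi\,\mathcal M_r\big[|gDE|^2\big]. \tag{14}$$

**Proof.** Let $d_k=2^{1-n}\prod_{j\neq k}(\cos\theta_k-\cos\theta_j)^{-1}$. Take the divided difference, in the variable $\cos\theta$, of
$$\frac12+\sum_{m\ge1}z^m\cos m\theta=\frac{1-z^2}{2(1-2z\cos\theta+z^2)} .$$
This gives
$$\sum_{m\ge0}z^m\sum_kd_k\cos m\theta_k=z^nE^{(N)}(z). \tag{15}$$

First take $v=d/\|d\|$. For $j\ge-n$, the numbers $t_j^{(N)}$ are the coefficients of $E^{(N)}/(\sqrt n\|d\|)$. They are bounded, so a subsequence of these functions converges locally uniformly to some $t$. Lemma 4.1 gives $\lambda_0\le\frac4\pi\mathcal M_r[|gt|^2]$, so $t\not\equiv0$. By Hurwitz's theorem $t$ has no zeros. Since $E^{(N)}(0)=1$, it follows that $\sqrt n\|d\|\to1/t(0)$ and $E^{(N)}\to E=t/t(0)$.

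Write $\ln E=\sum_{m\ge1}e_mz^m$. Comparing the coefficients of the logarithms gives
$$\sum_k\cos m\theta_k\to m\gamma_m+\frac m2e_m,\qquad m\ge1. \tag{16}$$

Now take $v_k=\sqrt n\,d_kD(e^{\mathrm i\theta_k})$. These vectors are real and have bounded norms. By (15), $t_j^{(N)}=(DE^{(N)})_j$ for $j\ge-n$ and large $n$. So Lemma 4.1 shows that $Q(v)/a_n$ tends to the right side of (14).

For any finite real sequence $\phi$,
$$\Big|\sum_j\phi_jt_j^{(N)}\Big|^2\le\|v\|^2\,\frac1n\sum_k\Big|\sum_j\phi_je^{\mathrm ij\theta_k}\Big|^2 .$$
By (16), the factor multiplying $\|v\|^2$ tends to $\sum_j\phi_j^2$. Thus $\liminf\|v\|^2\ge\sum_j(DE)_j^2$, and (14) follows from $\lambda(X_N)\|v\|^2\le Q(v)$. □

**Proof of Theorem 4.1.** *The upper bound in (i).* Let $\lambda_0$, $E$ and $e_m$ be as in Lemma 4.2 and its proof. The function
$$D_*(z)=\exp\Big(-\sum_{m\ge1}(e_m+\gamma_m)\frac{q^m}{1+q^m}(z^m+z^{-m})\Big)$$
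is holomorphic in $q<|z|<1/q$, and $|gD_*E|=1$ on $|z|=r$. Apply (14) to the symmetric partial sums of its Laurent series and use Fatou's lemma. With $F=D_*E$ we obtain
$$\lambda_0\lim_{\rho\to1}\mathcal M_\rho[|F|^2]=\lambda_0\sum_jF_j^2\le\frac4\pi. \tag{17}$$
The Laurent series of $\ln F$ has no constant term, so $\mathcal M_\rho[\ln|F|]=0$. Jensen's inequality gives $\mathcal M_\rho[|F|^2]\ge1$. Hence $\lambda_0\le4/\pi$, that is, $\limsup\Lambda_N/a_n\le4/\pi$.

*The lower bound in (i).* Let $v$ be a real unit eigenvector for $\lambda(X_N^*)$. By the upper bound, $Q(v)\le Ca_n$. So (12) gives $|\langle v,p_l\rangle|\le C\zeta^{n-l}$ for $l\le n$. By Parseval's identity, the coefficient of $p_l$ in $\cos m\theta$ has modulus at most $\sqrt{2l+1}$. Therefore
$$|t_j^{(N)}|\le C\zeta^{-j},\qquad -n\le j\le0. \tag{18}$$

Put
$$\beta_j^{(N)}=n^{-1/2}\sum_kv_k\cos\frac{(n+j)k\pi}n .$$
Then $\beta_j^{(N)}=\beta_{-j}^{(N)}$, and discrete orthogonality gives
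$$\sum_{-n<j\le n}(\beta_j^{(N)})^2=\|v\|^2+v_0^2+v_n^2\ge1 .$$

To relate the two sequences, let
$$U(z)=\exp\Big(\sum_{m\ge1}\frac{\gamma_mq^m}{1-q^m}(z^m-z^{-m})\Big),\qquad q<|z|<1/q .$$
Then $U(e^{\mathrm i\theta})=e^{\mathrm i\Theta(\theta)}$, $U(1/z)=1/U(z)$, and $|gU|=1$ on $|z|=r$. By (11),
$$\beta_j^{(N)}=\sum_{i\in\mathbb Z}(U^{1+j/n})_i\,t_{j+i}^{(N)}. \tag{19}$$
The coefficients of $U^{1+j/n}$ are real and $O(\zeta^{|i|})$, uniformly for $|j|\le n$.

If $0\le j\le n$ and $|i|\le j/2$, then $|n-j+i|\le n-j/2$. Since the cosine is even, (18) gives $|t^{(N)}_{-j+i}|\le C\zeta^{j/2}$ for these indices. The remaining indices contribute $O(\zeta^{j/2})$ to (19). With the symmetry of $\beta^{(N)}$, this proves
$$|\beta_j^{(N)}|\le C\zeta^{|j|/2},\qquad |j|\le n .$$

Pass to a subsequence along which $Q(v)/a_n$ tends to its lower limit and every $t_j^{(N)}$ converges. By (19), every $\beta_j^{(N)}$ converges too, and the limiting series satisfy
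$$t=U\beta,\qquad \beta_j=\beta_{-j},\qquad \sum_j\beta_j^2\ge1 .$$
Put $H=gU\beta$. By (13), the limit of $Q(v)/a_n$ is at least $\frac4\pi\sum_jq^jH_j^2$. In particular this sum is finite. So $H$, and with it $\beta=H/(gU)$, extends holomorphically to $r<|z|<1$. Since $|gU|=1$ on $|z|=r$,
$$\sum_jq^jH_j^2=\lim_{\rho\downarrow r}\mathcal M_\rho[|H|^2]=\lim_{\rho\downarrow r}\sum_j\beta_j^2\,\frac{\rho^{2j}+\rho^{-2j}}2\ge1 .$$
This proves (i).

*Proof of (ii).* We may take $\lambda_0=4/\pi$ in (17), along any subsequence supplied by Lemma 4.2. Then
$$\mathcal M_\rho\big[|F|^2-1-\ln|F|^2\big]\to0,\qquad\rho\to1 .$$
Since $e^u-1-u\ge c\min\{u^2,|u|\}$, the function $\ln|F(\rho e^{\mathrm i\theta})|$ tends to $0$ in $L^1$. Its Fourier coefficients therefore tend to $0$, which means
$$e_m=2(e_m+\gamma_m)\frac{q^m}{1+q^m}.$$
Thus $e_m=2\gamma_mq^m/(1-q^m)$. By (16), $\sum_k\cos m\theta_k\to m\gamma_m/(1-q^m)$. This limit does not depend on the subsequence, so (ii) follows.

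*Proof of (iii).* Let $\lambda_0=\limsup\lambda(G_N)/a_n$, which we may assume positive. For the knots $G_N$, the denominator of $E^{(N)}$ is $\sum_{i=0}^Ng_{2i}(g_{2N-2i}/g_{2N})z^{2i}$, whose coefficients tend to those of $g$. Hence $E=(1-z^2)^{3/2}$.

Write $q=e^{-\kappa}$ and $S_j=\frac1\pi\int_0^\pi\sin^j\theta\,d\theta$. In (14) take $D=(z^{-1}-z)^{m-1}$ with $m$ odd. Then $\sum_j(DE)_j^2=2^{2m+1}S_{2m+1}$. Expanding by the binomial theorem, in which the odd powers of $\cos2\theta$ integrate to zero, we also get
$$\mathcal M_r\big[|gDE|^2\big]=\frac{2^mq}\pi\int_0^\pi(\cosh\kappa-\cos2\theta)^md\theta\le2^{2m}q\,(\cosh\kappa)^mS_{2m}.$$
Since $S_{2m}^2\le S_{2m-1}S_{2m+1}=(1+\frac1{2m})S_{2m+1}^2$, it follows that
$$\frac\pi2\lambda_0\le e^{-\kappa}(\cosh\kappa)^me^{1/(4m)} .$$

If $\kappa>1/2$, take $m=1$. The right side is then less than $\frac12(1+e^{-1})e^{1/4}<1$.

If $\kappa\le1/2$, choose an odd $m$ with $u=m\kappa\in[\frac12,\frac32]$. Since $\cosh\kappa\le e^{\kappa^2/2}$, the right side is at most
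$$\exp\Big(\kappa\Big(\frac u2+\frac1{4u}-1\Big)\Big)<1 .$$
In both cases $\lambda_0<2/\pi$. □
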